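# Generating the efficient frontier of an algebraic and a linear criterion: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximization of two criteria over a rational compact polyhedron. The first is a fixed function φ of k affine forms and the second is linear. The function φ is analytic and algebraic over the rationals, has no redundant variable, and has no critical points other than global maxima. Assuming P ≠ NP, we determine all such φ for which the efficient frontier can be generated exactly, in time polynomial in the size of the data and in the number of its analytic arcs. They are the pseudoconcave functions of one variable, and the pseudoconcave functions of two variables which have straight isoclines and whose level curves are not the parallel sections of a rationally split quadric. For these we give a sequential method with polynomial delay. In particular, a ratio of fixed positive rational powers of affine functions is tractable exactly when the denominator has the larger exponent. The product of two affine functions is intractable, and so is the mean–variance problem with general linear constraints.

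**Keywords** Bicriteria programming · Generalized fractional programming · Pseudoconcavity · Output-sensitive complexity

**Mathematics Subject Classification** 90C29 · 90C31 · 90C32 · 90C60

## 1 Introduction

Many bicriteria problems with linear constraints are solved by following their efficient points parametrically. Methods of this kind go back to Markowitz [14] for the mean–variance model. They have been developed for linear fractional criteria [6, 9] and for wider fractional classes [15]. Cambini, Carosi and Martein [7] gave one for the pair

$$\left(\frac{(c^Tx+c_0)^\alpha}{(d^Tx+d_0)^\beta},\ a^Tx\right),\qquad 0<\alpha<\beta. \tag{1}$$

Their experiments show short efficient paths, but their only worst-case bound is the number of vertices of the feasible region.

A bound polynomial in the data alone is impossible, since even a linear problem can have exponentially many breakpoints [17]. The natural goal is a running time polynomial in the data and in the size of the frontier. For two linear criteria this goal is attained, with polynomial delay [5]. We ask for which nonlinear first criteria it can be attained.

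Theorem 1 answers this question for the admissible algebraic criteria of Definition 2. Pseudoconcavity is necessary, but there are three further obstructions:

- the criterion depends on three or more affine forms;
- its isoclines are curved;
- its level curves can be stacked into a doubly ruled quadric with rational rulings.

Each obstruction makes it coNP-hard to decide whether the frontier consists of a single arc. When none is present, the frontier can be generated with polynomial delay. For fixed rational exponents, the class (1) avoids all three. Tractability is lost if α ≥ β, or if a third affine factor is added with any nonzero rational exponent.

Several ingredients are known. The polygon encoding satisfiability in Lemma 5 is a variant of those of Pardalos and Vavasis [18] and Matsui [16]. The approximation of a parabola in the same lemma is that of Yarotsky [20], an analogue of the construction in [3]. Straight isoclines are the linear Engel curves of Gorman [11]. We also use the classical arguments on doubly ruled surfaces and on maps preserving lines, and prove the versions we need.

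Section 2 fixes the model and collects general tools. Section 3 states the classification and establishes the geometry behind it. The sequential method is given in Section 4, the hardness results in Section 5, and applications in Section 6.

## 2 Preliminary results on the efficient frontier

Let $D\subseteq\mathbb R^k$ be open and convex, and let $\varphi:D\to\mathbb R$ be a fixed analytic function. Consider

$$P_\varphi:\quad\begin{cases}\max\ f(x)=\big(\varphi(Cx+c),\ a^Tx\big)\\ x\in X=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}.\end{cases}$$

The input consists of the rational data $A,b,C,c,a$. It is assumed that $X$ is nonempty and compact and that $CX+c\subset D$. Time is measured in bit operations.

The efficient frontier is the set of nondominated points of $f(X)$. It is the graph of a function of the second criterion $\theta=a^Tx$, and it is semialgebraic when φ is.

**Definition 1** The *arcs* of the frontier are the connected components of the set of points near which it is the graph of an analytic function of θ. Its remaining points are the *breakpoints*. To *generate* the frontier is to list its arcs and breakpoints, each by a quantifier-free formula in polynomial inequalities with rational coefficients.

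As in [12], an algorithm is *output-polynomial* if its time is polynomial in the input size and in the number of items to be listed. It has *polynomial delay* if the time needed to produce the next item, or to stop, is polynomial in the input size.

The frontier depends only on the polytope

$$Y=\{(Cx+c,\ a^Tx):x\in X\}\subset D\times\mathbb R .$$

This polytope has fixed dimension but may have exponentially many faces. Its vertices, and each inequality of a suitable description of it, have bit length at most some $B$ polynomial in the input size [19].

Conversely, call a polytope *short* if it is given as an affine image of a rational polyhedron, by data of polynomial size. Every nonempty short polytope in $D\times\mathbb R$ comes from an instance of $P_\varphi$. Indeed, its vertices have preimages of polynomial size, so the auxiliary variables can be bounded and the system put in standard form.

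We call θ the *height* of a point $(y,\theta)$, and we set

$$Y_\theta=\{y:(y,\theta)\in Y\},\qquad \xi(\theta)=\max_{Y_\theta}\varphi,\qquad \bar R_\theta=\arg\max_{Y_\theta}\varphi .$$

Let $\theta_{\max}$ be the greatest height in $Y$, and let $\theta_{\min}$ be the greatest maximum point of ξ. Recall that φ is pseudoconcave if $\nabla\varphi(y)^T(y'-y)\le0$ implies $\varphi(y')\le\varphi(y)$. The next lemma is essentially contained in [7].

**Lemma 1** *Let φ be pseudoconcave.*

*i) The function ξ is continuous, nondecreasing up to $\theta_{\min}$ and strictly decreasing afterwards. The frontier is $\{(\xi(\theta),\theta):\theta_{\min}\le\theta\le\theta_{\max}\}$.*

*ii) The set $\bar R_\theta$ is convex. A point $y\in Y_\theta$ belongs to it if and only if $\nabla\varphi(y)^Tw\le0$ for every feasible direction $w$ of $Y_\theta$ at $y$.*

*iii) If $\theta>\theta_{\min}$ and $\varphi(y)=\xi(\theta)$, then $\nabla\varphi(y)\neq0$.*

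*Proof* The sections of a polytope vary continuously, so ξ is continuous. A pseudoconcave function is quasiconcave and semistrictly quasiconcave. Both properties pass to ξ, and they give i). Statement ii) is standard. Statement iii) holds because critical points are global maxima. ∎

A family of sets has *bounded complexity* if its members are defined by one first-order formula over ℝ with varying real parameters. Throughout, "bounded" refers to a bound depending only on φ. We use the following standard facts [2, 4].

**(S1)** A set of bounded complexity is a union of a bounded number of analytic cells, and its connected components have bounded complexity. A continuous function on an interval has bounded complexity if and only if it satisfies a nonzero polynomial equation of bounded degree.

**(S2)** For a fixed number of variables, quantifier elimination, decision and the computation of algebraic sample points take polynomial time. Parameters may be algebraic numbers of bounded degree. If a fixed formula with rational parameters of bit length $B$ defines a subset of ℝ, then each boundary point is a root of a nonzero integer polynomial of bounded degree with $O(B)$-bit coefficients.

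**(S3)** Two distinct roots of such polynomials differ by at least $2^{-O(B)}$. Such a root can be recovered exactly in polynomial time from $O(B)$ of its digits [13].

## 3 The classification: statement and theoretical properties

**Definition 2** The analytic function φ is *admissible* if:

(A1) its graph is a semialgebraic set defined with rational coefficients, and $W(y,\varphi(y))=0$ for a polynomial $W$ which has rational coefficients and is irreducible over ℝ;

(A2) each of its critical points is a global maximum point;

(A3) its gradients span $\mathbb R^k$.

Condition (A1) holds, on domains defined with rational coefficients, for rational functions with rational coefficients and for products of rational powers. Condition (A3) says that φ cannot be written with fewer linear forms. By analyticity, the gradients at the points of any nonempty open subset of $D$ already span $\mathbb R^k$.

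**Definition 3** Let $k=2$.

- The function φ has *straight isoclines* if, for every $w\ne0$, the set $Z_w=\{y\in D:\nabla\varphi(y)^Tw=0\}$ is contained in finitely many lines.
- The function φ is *of quadric type* if, for some analytic $h$ with $h'\neq0$, the graph $\theta=h(\varphi(y))$ over some nonempty open set lies on a quadric $\ell_1\ell_4=\ell_2\ell_3$. Here $\ell_1,\dots,\ell_4$ must be linearly independent affine functions of $(y,\theta)$ with rational coefficients. We call such a quadric *rationally split*.

**Theorem 1** *Let φ be admissible, and consider the conditions:*

*i) φ is pseudoconcave;*

*ii) $k\le2$;*

*iii) if $k=2$, then φ has straight isoclines;*

*iv) if $k=2$, then φ is not of quadric type.*

*If all four hold, the efficient frontier of $P_\varphi$ can be generated with polynomial delay. Otherwise it cannot be generated in output-polynomial time, unless P = NP. If i) holds and another condition fails, it is coNP-hard to decide whether the frontier has exactly one arc.*

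The proof is completed in Section 5. We begin with the geometry of the tractable case. To an arc lying over an open interval $I$ we associate

$$\Sigma=\{(y,\theta)\in D\times I:\ \varphi(y)=\xi(\theta)\}.$$

The points of $Y\cap\Sigma$ are exactly the optimal points with heights in $I$.

**Lemma 2** *Let φ be admissible and pseudoconcave, with $k=2$. Then Σ is a smooth analytic surface, and no open piece of it is planar.*

*Proof* The normal $(\nabla\varphi(y),-\xi'(\theta))$ has $\nabla\varphi(y)\ne0$ by Lemma 1. Hence Σ is smooth, and every open piece contains points with $\xi'\ne0$. Near such a point Σ projects onto an open subset of $D$. If the piece were planar, $\nabla\varphi$ would have constant direction on that subset, contrary to (A3). ∎

**Theorem 2** *Let φ be admissible and satisfy i)–iii), and let $\theta_{\min}<\theta_{\max}$. There are heights $\theta_{\min}=\theta_0<\dots<\theta_m=\theta_{\max}$ and affine maps $y^1,\dots,y^m$, with $y^j\neq y^{j+1}$, such that*

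$$y^j(\theta)\in\bar R_\theta\qquad\text{for }\theta\in[\theta_{j-1},\theta_j].$$

*Apart from finitely many heights, $y^j(\theta)$ is the only point of $\bar R_\theta$.*

*Proof* Let $E$ be the set of optimal points with heights in $(\theta_{\min},\theta_{\max})$. It is semialgebraic. By Lemma 1 iii), it lies in the union of the faces of $Y$ of dimension at most $k$.

If $k=1$, each $\bar R_\theta$ is a single point, because it is convex and $\varphi'\ne0$ on it. Since $E$ lies on finitely many lines, the result follows.

Let $k=2$. If $\bar R_\theta$ were infinite for infinitely many θ, then $E$ would contain a planar open piece of some Σ, contrary to Lemma 2. So, apart from finitely many heights, $E$ consists of finitely many analytic curves $(y(\theta),\theta)$, each in the relative interior of a face $F$. If $F$ is an edge, $y(\theta)$ is affine.

If $F$ has dimension two, let $w$ be the direction of its sections. Then $y(\theta)\in Z_w$, so $y(\theta)$ moves on a line by iii). The face $F$ cannot be parallel to the θ-axis: otherwise $y(\theta)$ would maximize φ on a fixed line, and ξ would be locally constant. Hence θ is an affine function of $y$ on $F$, and $y(\theta)$ is affine.

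Finally, merge adjacent intervals with the same affine map. Optimality at their ends follows from the continuity of ξ. ∎

We call the graph of $y^j$ over $[\theta_{j-1},\theta_j]$ the $j$-th *efficient segment*. Each arc is covered by consecutive efficient segments. A corner between two segments need not be visible on the frontier, and the next theorem limits the number of hidden corners.

**Theorem 3** *Let φ be admissible and satisfy i)–iv). Then the number of efficient segments over one arc is bounded by a constant depending only on φ.*

*Proof* If $k=1$, consecutive segments meet with different slopes at a point where $\varphi'\neq0$. So ξ is not differentiable there, and each arc has one segment.

Let $k=2$ and fix an arc over $I$. On a subinterval, $\xi=\varphi\circ y^j$, so ξ satisfies a nonzero polynomial equation of bounded degree. By analyticity it satisfies this equation on all of $I$. By (S1), Σ has bounded complexity.

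Join $y^j(\theta_j)$ to $y^{j+1}(\theta_j)$ inside $\bar R_{\theta_j}$ whenever these points differ. Over $I$, the efficient segments and these links form a connected path. It lies in one component $\Sigma_0$ of Σ.

Let $M$ be the set of points of $\Sigma_0$ through which there pass two nonparallel open segments contained in $\Sigma_0$. It has bounded complexity. If $\theta_j\in I$, two nonparallel segments of the path end at $q_j=(y^j(\theta_j),\theta_j)$. Both extend beyond $q_j$ in $\Sigma_0$ by analyticity, so $q_j\in M$.

*Case a) Every cell of $M$ is a point or lies on a line.* Suppose that one cell contains $q_i,q_j,q_l$ with $i<j<l$. Then $[q_i,q_l]\subset Y\cap\Sigma$ consists of optimal points. The uniqueness in Theorem 2 gives $y^j=y^{j+1}$, a contradiction. Thus each cell contains at most two of the $q_j$, and the bound follows.

*Case b) $M$ contains a semialgebraic analytic curve $q(s)$ which does not lie on a line.* We first show that $\Sigma_0$ lies on a nonsingular quadric.

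After shrinking the curve, choose two distinct lines $L_1(s),L_2(s)$ through $q(s)$, continuous in $s$ and contained in $\Sigma_0$ near $q(s)$. Near $q(s_0)$, write $\Sigma_0$ as an analytic graph over a disc. By analyticity, a segment in this graph extends over the whole corresponding chord. For $s,s'$ near $s_0$, the chords of $L_1(s)$ and $L_2(s')$ cross, so the lines meet on the graph. Each family contains infinitely many lines, since the curve is not straight.

Take three distinct lines of the first family. Some nonzero polynomial of degree at most two vanishes on them, since this imposes nine linear conditions on ten coefficients. It also vanishes on each $L_2(s')$ which meets them in three distinct points. Every other $L_2(s')$ passes through one of at most three points of the graph, and lies in the tangent plane there.

In either event, a nonzero polynomial of degree at most two vanishes over infinitely many chords. Its zero set in $\Sigma_0$ then has dimension two, so it vanishes on $\Sigma_0$. By Lemma 2, the quadric $V$ it defines is irreducible. It is not a cone or a cylinder, since infinitely many of its points lie on two of its lines. So $V$ is nonsingular.

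Now take an efficient segment over $I$, and let $F$ be the smallest face of $Y$ containing it. We have $\varphi(y)-\xi(\theta)\le0$ on $Y$, with equality on the segment. Hence $F$ is tangent to $V$ along the open segment. Distinct points of a nonsingular quadric have distinct tangent planes, so $F$ is an edge. The segment therefore spans a rational line.

Suppose that the segments span five distinct lines. Three of them belong to the same ruling of $V$ and are pairwise skew. In suitable rational homogeneous coordinates they are

$$z_1=z_2=0,\qquad z_3=z_4=0,\qquad z_1-z_3=z_2-z_4=0 .$$

The only quadric containing them is $z_1z_4=z_2z_3$, so $V$ is rationally split. Near a point with $\xi'\ne0$, the surface $\Sigma_0$ is the graph of $\xi^{-1}\circ\varphi$. This contradicts iv).

So the segments span at most four lines. Each line meets Σ in a bounded number of intervals. By the argument of Case a), each interval contains at most one open efficient segment. ∎

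The last result of this section concerns three or more variables.

**Theorem 4** *Let φ be admissible and $k\ge3$. At least one of the following holds.*

*a) There are rational $y^0\in D$ and $v$, with $\nabla\varphi(y^0)^Tv<0$, such that*

$$\nabla\varphi(y^0+\theta v)=p_0+\theta p_1+\theta^2p_2+O(\theta^3)$$

*with $p_0,p_1,p_2$ linearly independent.*

*b) The restriction of φ to some rational plane is of quadric type.*

*Proof* Suppose that a) fails. By density, $\nabla\varphi$ and its first two derivatives along any line are linearly dependent. This property is preserved when the field is multiplied by a nonvanishing function or by a constant invertible matrix.

On a small open set, normalize the gradient to $(N(y),1)$. The property becomes

$$dN(v)\wedge d^2N(v,v)=0\qquad\text{for all }v. \tag{2}$$

If $dN$ had rank at most one everywhere, the image of $N$ would generically be a point or a curve, and (2) would make that curve straight. The gradients would then span at most two dimensions, contrary to (A3). So we may work near a point $\bar y$ where $J=dN_{\bar y}$ has rank at least two.

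Say that the linear forms $dN_1,dN_2$ are independent. By (2), $dN_1$ divides the quadratic form $d^2N_1$. Using (2) again, we get $d^2N(v,v)=\lambda_y(v)\,dN(v)$ for a linear form $\lambda_y$ depending smoothly on $y$. Integrating this equation along rays gives

$$N(\bar y+u)=N(\bar y)+\frac{Ju}{e(u)}$$

with $e$ smooth and positive.

The dependence property now holds for the field $(Ju,e(u))$. Its first two derivatives in direction $v$ are $(Jv,\partial_ve)$ and $(0,\partial_v^2e)$. For generic $u,v$ the vectors $Ju,Jv$ are independent, so $\partial^2_ve=0$. Hence $e$ is affine, and $\nabla\varphi$ is parallel to a nonzero affine field $Hy+p$. By analyticity this holds on $D$.

We may take $H$ and $p$ rational. Indeed, by (A1) a polynomial vanishes on the graph of φ exactly when $W$ divides it. So parallelism means that $W$ divides all $2\times2$ minors of $(Hy+p,\nabla_yW)$. These are rational linear conditions on $(H,p)$.

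The form $\omega=(Hy+p)^Tdy$ is generically a multiple of $d\varphi$, so $\omega\wedge d\omega=0$. If the constant form $d\omega$ were nonzero, the values of ω would lie in a space of dimension at most two, contrary to (A3). Thus $Hy+p=\nabla\chi(y)$ for a rational quadratic polynomial χ. By (A3), $\operatorname{rank}H\ge k-1\ge2$.

Choose a rational plane on whose direction $H$ is nondegenerate, through a rational point $y^0\in D$ where the restrictions of $d\chi$ and $d\varphi$ are nonzero. In suitable rational affine coordinates on this plane,

$$\chi=a_1y_1^2+a_2y_2^2+\text{const},\qquad a_1a_2\ne0,\qquad y^0\neq0 .$$

Take a rational $v$ independent of $y^0$ with $\nabla\chi(y^0)^Tv\ne0$, and put $y'=y^0+\theta v$. Near $(y^0,0)$, the equation $\chi(y)=\chi(y')$ defines θ as a function of χ, and hence of φ, with nonzero derivative. This equation is

$$a_1(y_1-y_1')(y_1+y_1')=-a_2(y_2-y_2')(y_2+y_2'),$$

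and its four factors are linearly independent. So b) holds. ∎

## 4 Sequential method

In this section φ is admissible and satisfies i)–iii). The method moves from one efficient segment to the next, regardless of how many bases of $X$ lie over them. We first bound the size of the heights at which it stops.

Let Θ be the set of heights in $(\theta_{\min},\theta_{\max})$ near which $\theta\mapsto\bar R_\theta$ is not a single-valued affine map. By Theorem 2 it is finite and contains $\theta_1,\dots,\theta_{m-1}$.

**Lemma 3** *The elements of $\Theta\cup\{\theta_{\min},\theta_{\max}\}$ are roots of nonzero integer polynomials of bounded degree with $O(B)$-bit coefficients.*

*Proof* The claim is clear for $\theta_{\max}$. Cover $Y$ by the simplices spanned by its vertices. For a suitable simplex, $\theta_{\min}$ is the greatest height at which φ attains its maximum over that simplex, and (S2) applies.

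Let $\bar\theta\in\Theta$. Choose one simplex containing the optimal points just below $\bar\theta$ and one containing those just above. Choose a third containing an optimal point of height $\bar\theta$, and two such points if $\bar R_{\bar\theta}$ is not a singleton. Maximize φ over the sections of the union of these three simplices. Then $\bar\theta$ is an isolated point of the set where the resulting optimal map is not locally single-valued and affine. That set is defined by a fixed formula in at most twelve vertices, so (S2) applies again. ∎

We shall use *trisection*. Suppose that a function is nondecreasing up to $s^*$ and strictly decreasing afterwards, and take the points $s_1<s_2$ trisecting an interval which contains $s^*$. If the value at $s_1$ does not exceed the value at $s_2$, discard the left third. Otherwise discard the right third. The point $s^*$ is never discarded.

**Lemma 4** *For a rational height θ of $Y$, one can compute in polynomial time $\xi(\theta)$, a point $y\in\bar R_\theta$, and the cone of feasible directions of $Y_\theta$ at $y$. The numbers returned are algebraic of bounded degree.*

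*Proof* If $k=1$, linear programming gives the interval $Y_\theta$, and (S2) applies.

If $k=2$, consider the maximum of φ on $Y_\theta\cap\{y_1=s\}$ as a function of $s$. It has the shape described in Lemma 1 i). Its values at two rational points can be compared by four linear programs and (S2).

After polynomially many trisections we have an interval containing an optimal abscissa, so small that a slightly larger interval contains at most one abscissa of a vertex of $Y_\theta$. The part of $Y_\theta$ over the larger interval has at most six vertices. They are found by the dichotomic method [1] with a bounded number of linear programs. Now (S2) gives an optimal point over the smaller interval, its value and its cone. ∎

*Initial step.* Compute $\theta_{\max}$ by linear programming. Approximate $\theta_{\min}$ by trisection, using Lemma 4, and recover it by Lemma 3 and (S3). If $\theta_{\min}=\theta_{\max}$, output the only point of the frontier and stop. Otherwise set $j=1$.

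*Iterative step.* The height $\theta_{j-1}<\theta_{\max}$ is known.

1. Using (S3), choose rationals $\theta_{j-1}<\theta'<\theta''<\theta_{\max}$ of polynomial size such that $(\theta_{j-1},\theta'']$ misses Θ.
2. Apply Lemma 4 at θ′ and θ″. Interpolate the two optimal points to obtain $y^j$, and let $K$ be the cone found at θ′.
3. Approximate $\theta_j$ by bisection and recover it by (S3). For rational $\theta>\theta'$, use the test

$$\theta\le\theta_j\iff y^j(\theta)\in Y_\theta\ \text{ and }\ \nabla\varphi(y^j(s))^Tw\le0\quad\forall w\in K,\ \forall s\in[\theta',\theta). \tag{3}$$

4. Record the segment. Stop if $\theta_j=\theta_{\max}$, and otherwise increase $j$.

**Theorem 5** *Let φ be admissible. Under i)–iii), the method lists the efficient segments with polynomial delay. Under i)–iv), it yields the efficient frontier with polynomial delay.*

*Proof* We first prove (3). The set $\{s:y^j(s)\in Y_s\}$ is an interval with θ′ in its interior. The same inequalities of $Y$ are active at all its interior points, so the cone of feasible directions is $K$ at all of them. By Lemma 1 ii) and continuity, the right side of (3) says that $y^j$ is optimal on $[\theta',\theta]$. By Theorem 2, this is equivalent to $\theta\le\theta_j$.

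Next we evaluate (3). The point $(y^j(\theta),\theta)$ is algebraic of bounded degree and polynomial size. If it violates an inequality of bit length $B$, it does so by at least $2^{-B'}$, for a computable polynomial bound $B'$. Hence it lies in $Y$ exactly when a sufficiently small rational box around it meets $Y$. This is decided by linear programming. The second condition in (3) is decided by (S2).

Every iteration starts from a number bounded as in Lemma 3. So sizes do not accumulate, and every iteration takes polynomial time.

Finally, ξ is analytic at $\theta_j$ exactly when $\varphi\circ y^j$ and $\varphi\circ y^{j+1}$ agree near $\theta_j$. This is decided by (S2). Under iv), Theorem 3 shows that each arc is completed after a bounded number of iterations. Its formula is then obtained by (S2). ∎

## 5 Intractable cases

All reductions start from a formula $\mathcal F$ in conjunctive normal form, with $\nu\geq1$ variables and three literals per clause. Put $\gamma=16^{-\nu}/3$.

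**Lemma 5** *One can construct in polynomial time nonempty short polytopes $Q\subset[0,1]^2$ and $Q_0\subset[-2,2]\times[0,4]$, both contained in $\{(\sigma,\tau):\tau\ge\sigma^2\}$, such that:*

*i) if $\mathcal F$ is satisfiable, then $\tau=\sigma^2$ at some point of $Q$;*

*ii) if $\mathcal F$ is unsatisfiable, then $\tau\ge\sigma^2+2\gamma$ on $Q$;*

*iii) for every $\sigma\in[-2,2]$ there is $(\sigma,\tau)\in Q_0$ with $\tau\le\sigma^2+\gamma$.*

*Proof* For $Q$, take variables $b_j,s_j,r_j\in[0,1]$ with

$$s_\nu=0,\qquad 4s_{j-1}=3b_j+s_j,\qquad r_j\ge b_j+s_j-1\qquad(1\le j\le\nu).$$

Give the literals the values $b_j$ and $1-b_j$, and require the values in each clause to sum to at least one. The choice $b_j=1/2$ is feasible. Set

$$\sigma=s_0,\qquad \tau=\sum_j16^{-j}(9b_j+6r_j).$$

The recursion gives $\sigma^2=\sum_j16^{-j}(9b_j^2+6b_js_j)$. Moreover,

$$b_js_j-r_j\le\min\{b_js_j,\ (1-b_j)(1-s_j)\}\le b_j(1-b_j),$$

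where the last step averages the two terms with weights $1-b_j$ and $b_j$. Therefore

$$\tau-\sigma^2\ge3\sum_j16^{-j}b_j(1-b_j).$$

A satisfying assignment, with $r_j=b_js_j$, gives $\tau=\sigma^2$. If $\mathcal F$ is unsatisfiable, some $b_j$ lies in $[1/3,2/3]$, since otherwise rounding would satisfy every clause. This proves ii).

For $Q_0$, put $l=2\nu+1$ and impose

$$|\sigma|\le2s_0\le2,\qquad 0\le s_j\le2\min\{s_{j-1},1-s_{j-1}\}\quad(1\le j\le l),\qquad \tau=4\Big(s_0-\sum_{j=1}^l4^{-j}s_j\Big).$$

Since $2s-s^2$ increases on $[0,1]$, we have $4s_{j-1}(1-s_{j-1})\ge s_j+s_j(1-s_j)$, with equality when $s_j$ is at its upper bound. Summing gives

$$\tau\ge4s_0^2+4^{1-l}s_l(1-s_l)\ge\sigma^2.$$

Taking $s_0=|\sigma|/2$ and every other $s_j$ at its upper bound gives $\tau\le\sigma^2+4^{-l}\le\sigma^2+\gamma$. ∎

Define the convex piecewise affine functions

$$g(s)=\gamma+\max_Q(2\sigma s-\tau),\qquad g_0(s)=\max_{Q_0}(2\sigma s-\tau).$$

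By linear programming duality, their epigraphs are projections of polyhedra of polynomial size. The identity $2\sigma s-\tau=s^2-(s-\sigma)^2-(\tau-\sigma^2)$ gives the following on $[-2,2]$.

**(G1)** $s^2-\gamma\le g_0(s)\le s^2$ and $-5\le g(s)\le s^2+\gamma$.

**(G2)** $g(s)\le s^2-\gamma$ for $|s|\ge3/2$. If $\mathcal F$ is unsatisfiable, this holds for all $s$.

**(G3)** If $\mathcal F$ is satisfiable, then $g(\bar s)=\bar s^2+\gamma$ for some $\bar s\in[0,1]$.

Below, δ is a sufficiently small fixed rational multiple of γ, and the constants in $O(\cdot)$ depend only on φ. A tilde denotes a rational approximation within $\delta^3$ of a fixed algebraic quantity. Such approximations are computable in polynomial time.

**Theorem 6** *If φ is admissible and not pseudoconcave, then generating the frontier is NP-hard even when it is a single point.*

*Proof* A $C^2$ function on an open convex set is pseudoconcave if its critical points are local maxima and $\nabla\varphi^Tv=0$ always implies $v^T\nabla^2\varphi\,v\le0$ [10]. By (A2), the latter implication fails at some point, and that point is not critical. So there are algebraic $y^0,v,w$ with

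$$\nabla\varphi(y^0)^Tv=0,\qquad v^T\nabla^2\varphi(y^0)v=2,\qquad\nabla\varphi(y^0)^Tw=-1 .$$

Let $Y=\{(\tilde y^0+\delta\sigma\tilde v+\delta^2\tau\tilde w,\ 0):(\sigma,\tau)\in Q\}$. On $Y$ we have $\varphi=\varphi(y^0)+\delta^2(\sigma^2-\tau)+O(\delta^3)$. Hence $\xi(0)>\varphi(y^0)-\gamma\delta^2$ exactly when $\mathcal F$ is satisfiable. ∎

For pseudoconcave φ we shall construct a short polytope $Y$ with the following property.

**(R)** The heights of $Y$ fill an interval $[\theta_-,\theta_+]$. There is a strictly decreasing analytic function $\xi_0$ on this interval such that $\xi=\xi_0$ near $\theta_-$, and $\xi\equiv\xi_0$ exactly when $\mathcal F$ is unsatisfiable.

Under (R), Lemma 1 gives $\theta_{\min}=\theta_-$. By the identity theorem, the frontier has exactly one arc if and only if $\mathcal F$ is unsatisfiable.

**Theorem 7** *Let φ be admissible and pseudoconcave, with $k=2$. If its isoclines are not straight, it is coNP-hard to decide whether the frontier has exactly one arc.*

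*Proof* Each $Z_w$ has empty interior by (A3), so some $Z_w$ contains an analytic curve with nonzero curvature. The critical points form a convex set with empty interior. We may therefore assume that $\nabla\varphi\ne0$ on the curve.

We may also assume that $w$ is rational. To see this, take $w'$ independent of $w$. Near a generic point of the curve, $\partial_w\varphi/\partial_{w'}\varphi=\pm\zeta^j$, where $j\ge1$, ζ is analytic and $\nabla\zeta\ne0$. For small ε, the level curve $\zeta=\varepsilon$ is still curved and lies in $Z_{w\mp\varepsilon^jw'}$. Some of these directions are rational.

After a rational affine change of coordinates, the curve is

$$y_2=\psi(y_1)=\psi_0+\psi_1y_1+\psi_2y_1^2+O(y_1^3),$$

with algebraic coefficients and $\psi_2>0$, and on it $\partial_2\varphi=0$ and $\partial_1\varphi<0$. Define $Y$ by

$$y_1=\theta=\delta s,\qquad |s|\le2,\qquad g(s)\le\frac{y_2-\tilde\psi_0-\tilde\psi_1\theta}{\tilde\psi_2\delta^2}\le5 ,$$

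and put $\xi_0(\theta)=\varphi(\theta,\psi(\theta))$. This function is strictly decreasing.

By pseudoconcavity, $(\theta,\psi(\theta))$ maximizes φ on the chord $D\cap\{y_1=\theta\}$. By analyticity it is the only maximum point, unless φ is constant on the chord. By (A3), that happens for only finitely many θ.

At this point the fraction defining $Y$ equals $s^2+O(\delta)$. So the point is feasible whenever $g(s)\le s^2-\gamma$. If $\mathcal F$ is satisfiable, it is infeasible for all $s$ near $\bar s$. Now (G2) and (G3) give (R). ∎

**Theorem 8** *Let φ be analytic and pseudoconcave, with $k=2$. If φ is of quadric type, it is coNP-hard to decide whether the frontier has exactly one arc.*

*Proof* Changing the sign of θ if necessary, assume $h'<0$, and put $\xi_0=h^{-1}$. Rational points are dense on the split quadric $V$. Choose one, $q$, on the graph of $h\circ\varphi$ and with $\nabla\varphi\neq0$.

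The equation of $V$ is the determinant of the matrix with rows $(\ell_1,\ell_2)$ and $(\ell_3,\ell_4)$. By rational row and column operations, we may assume that $\ell_1(q)=1$ and that the other three forms vanish at $q$. In the projective coordinates

$$s=\ell_2/\ell_1,\qquad t=\ell_3/\ell_1,\qquad z=\ell_4/\ell_1,$$

the quadric is $z=st$ and $q$ is the origin. Changing the signs of $s$ and $z$ if necessary, we may assume that near $q$

$$z-st\quad\text{and}\quad\xi_0(\theta)-\varphi(y)\quad\text{have the same sign.} \tag{4}$$

Let $\vartheta(s,t)$ be the height of the point $(s,t,st)$. Its gradient is nonzero because $\nabla\varphi\ne0$. At a point of $V$ near $q$, consider the tangent line of constant height. By pseudoconcavity, $\varphi\le\xi_0$ on it. In the new coordinates it can be parametrized by μ so that $(s,t)$ moves by $\mu(\vartheta_t,-\vartheta_s)$, and then $z-st=\mu^2\vartheta_s\vartheta_t$. So (4) gives $\vartheta_s\vartheta_t\ge0$.

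After possibly exchanging $s$ and $t$ and changing both their signs, we have near the origin

$$\vartheta_s>0,\qquad\vartheta_t\ge0 . \tag{5}$$

Rescale $(s,t,z)$ to $(\kappa s,\kappa t,\kappa^2z)$, for a fixed large rational κ, so that the neighbourhood where (4) and (5) hold contains $[-9,9]^3$.

Let $G$ be the set of $(s,t,z)$ such that, for some τ,

$$|s|\le2,\qquad (t/2,\tau)\in Q_0,\qquad \max\{g(s),g_0(s)\}+\tau\le z\le9 .$$

Since $g_0(s)\ge st-\tau$, we have $z\ge st$ on $G$. The points of equality are the points $(s,t,st)$ for which $g(s)\le g_0(s)$ and $(s,t)$ belongs to the graph of the subdifferential,

$$\Gamma=\{(s,t):|s|\le2,\ t\in\partial g_0(s)\}.$$

The set Γ is a monotone staircase from $(-2,-4)$ to $(2,4)$. By (5), ϑ is nondecreasing along it, and takes different values at points with different $s$. Let $\theta_-$ and $\theta_+$ be its values at the two ends.

Return to the coordinates $(y,\theta)$, and let $Y$ be the part of $G$ with heights in $[\theta_-,\theta_+]$. It is short, by the Charnes–Cooper transformation [8]. By (4) we have $\xi\le\xi_0$. Equality holds exactly at the heights of the points of Γ with $g(s)\le g_0(s)$. Now (G1)–(G3) give (R). ∎

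**Theorem 9** *Let φ be admissible and pseudoconcave, with $k\ge3$. It is coNP-hard to decide whether the frontier has exactly one arc.*

*Proof* In case b) of Theorem 4, apply Theorem 8 to the restriction of φ.

In case a), choose algebraic vectors $w_0,w_1,w_2$ such that $p_i^Tw_j$ is 1 for $i=j$ and 0 otherwise. Put

$$w(\sigma,\tau)=\delta^2(\gamma-\tau)\tilde w_0+2\delta\sigma\tilde w_1-\tilde w_2 .$$

For a small fixed rational $\varepsilon>0$, let

$$Y=\{(y^0+\theta v+\mu\,w(\sigma,\tau),\ \theta):\ |\theta|\le2\delta,\ 0\le\mu\le\varepsilon,\ (\sigma,\tau)\in Q\}.$$

This is the sum of a segment and a truncated cone over an affine image of $Q$, so it is short. Put $\xi_0(\theta)=\varphi(y^0+\theta v)$, which is strictly decreasing for $|\theta|\le2\delta$. With $\theta=\delta s$,

$$\max_{(\sigma,\tau)\in Q}\nabla\varphi(y^0+\theta v)^Tw(\sigma,\tau)=\delta^2\big(g(s)-s^2\big)+O(\delta^3).$$

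By Lemma 1 ii), $\xi(\theta)=\xi_0(\theta)$ exactly when this maximum is nonpositive. Now (G2) and (G3) give (R). ∎

*Proof of Theorem 1* The positive statement is Theorem 5. If i) fails, Theorem 6 applies. If i) holds and another condition fails, Theorems 7–9 give coNP-hardness.

In this last case, suppose that an output-polynomial algorithm exists. Run it for the polynomial time allowed to a frontier with one arc and two breakpoints. The frontier has one arc exactly when the algorithm stops within that time and lists one arc. This decides satisfiability in polynomial time. ∎

## 6 Applications and examples

**Corollary 1** *Assume P ≠ NP. Let $\varphi(y)=y_1^{\alpha_1}\cdots y_k^{\alpha_k}$ on the positive orthant, with fixed nonzero rational exponents. The frontier of $P_\varphi$ can be generated in output-polynomial time if and only if $k=1$, or*

$$k=2,\qquad \alpha_1\alpha_2(\alpha_1+\alpha_2)>0,\qquad\alpha_1\ne\alpha_2 .$$

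*In these cases it can be generated with polynomial delay. In particular, $y_1^\alpha/y_2^\beta$ with $\alpha,\beta>0$ is tractable exactly when $\alpha<\beta$.*

*Proof* The graph of φ satisfies an irreducible binomial equation, φ has no critical points, and its gradients span $\mathbb R^k$. So φ is admissible, and only $k=2$ needs discussion. The isoclines are then rays.

The tangent direction to a level curve is $v=(\alpha_2y_1,-\alpha_1y_2)$, and

$$v^T\nabla^2(\log\varphi)v=-\alpha_1\alpha_2(\alpha_1+\alpha_2).$$

By [10], φ is pseudoconcave exactly when $\alpha_1\alpha_2(\alpha_1+\alpha_2)\ge0$.

It remains to show that φ is of quadric type exactly when $\alpha_1=\pm\alpha_2$. In these two cases, use the quadrics $y_1y_2=\theta$ and $y_1=\theta y_2$.

Conversely, the level curves are $y_2=\kappa y_1^p$ with $p=-\alpha_1/\alpha_2$. Substitution into a quadratic equation produces the exponents $0,1,2,p,p+1,2p$. They are distinct unless $p\in\{-1,\frac12,1,2\}$, so no other $p$ admits a quadric. For $p=2$, the equation must be $a_0y_1^2+(a_1+a_2\theta)y_2=0$, which defines a singular quadric. The case $p=\frac12$ is symmetric. ∎

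**Corollary 2** *Unless P = NP, the mean–variance frontier under general linear constraints cannot be generated in output-polynomial time, even for covariance matrices of rank at most two.*

*Proof* The concave function $-(y_1^2+y_2^2)$ is of quadric type, through $(y_1-1)(y_1+1)=(\theta-y_2)(\theta+y_2)$. Apply Theorem 1. ∎

*Example 1* The hidden corners behind Theorem 8 are visible in a small instance. Let $X$ be the convex hull of

$$(1,1,1),\quad(2,1,2),\quad(2,2,4),\quad(3,2,6),\quad(3,3,9),$$

and maximize $(x_1x_2,-x_3)$. Chebyshev's sum inequality gives $x_1x_2\le x_3$ on $X$. Equality holds on the four segments joining consecutive points. So four efficient segments lie over the single arc $\xi(\theta)=-\theta$, and the staircase can be made arbitrarily long. By Theorem 3, this cannot happen in the class (1) with fixed rational exponents.

*Example 2* Similar concave criteria can fall on different sides of Theorem 1.

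| Criterion φ | Condition which fails | Generating the frontier |
|---|---|---|
| $-(y_1^4+y_2^4)$ | none | polynomial delay |
| $-(y_1^4+y_2^4+y_3^4)$ | ii) | intractable |
| $-(y_1^2+y_2^4)$ | iii) | intractable |
| $-(y_1^2+y_2^2)$ | iv) | intractable |

In the first row the isoclines are lines through the origin, and the level curves are irreducible quartics. In the third row the isoclines include the cubics $y_1=\kappa y_2^3$.

*Remark 1* The obstructions are of two kinds. In Theorem 8 the difficulty is that many efficient segments can give the same arc. Thus Corollary 2 measures the output by the arcs of the frontier, and not by the corner portfolios. In Theorem 7, and in case a) of Theorem 9, no such merging occurs. For an unsatisfiable formula one analytic curve of optimal points produces the whole frontier, and the difficulty is to verify its feasibility or its optimality.

## 7 Conclusions

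For a fixed admissible first criterion and a linear second criterion, the exact frontier either can be generated with polynomial delay or, unless P = NP, cannot be generated in output-polynomial time. Four conditions on the criterion decide between the two cases. Among ratios of positive rational powers of affine functions, the tractable ones are precisely those studied in [7]. The results concern rational data and exact output. They do not cover irrational exponents or a nonlinear second criterion, and they do not restrict the approximation of the frontier to a fixed accuracy.
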